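\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\lamb}{\boldsymbol{\lambda}}
\newcommand{\Lamb}{\boldsymbol{\Lambda}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Queue-based CSMA with Collisions: Full Throughput, and\\
Graph-Independent Delay under a Local Load Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queue-based carrier sense multiple access (CSMA) can be throughput optimal
even when carrier sense information comes a slot late and transmissions
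collide \cite{SS10,SST}. In these algorithms nodes contend with probability
$1/2$, so on a complete graph a single contention takes time exponential in
the number of nodes. Yet on a single channel, contention need cost only about
$e$ slots per packet, however many nodes there are \cite{MB76,HvL82}.

This paper shows that the single-channel cost can be had on every
interference graph, together with throughput optimality. Arrivals are
Bernoulli, packets are $L$ slots long, and a collision is aborted after one
slot. After each slot, a node learns whether some neighbor transmitted and
whether some neighbor succeeded. We give an algorithm that uses only this
feedback and the node's own queue. It is throughput optimal on every finite
graph. Suppose further that the arrival rates in each closed neighborhood sum
to at most $(1-\varepsilon)/(L+e)$, and that the algorithm's step size is
$\varepsilon/18$. Then the mean delay, averaged over all packets, is
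$O(L/\varepsilon+\varepsilon^{-2}\log(2/\varepsilon))$, \emph{whatever the
number of nodes and their degrees}. At half this load the same bound holds at
every node.

With busy/idle feedback alone, these results hold with $2e-1$ in place of $e$.
For $L=1$, an ALOHA version (for which throughput optimality is not claimed)
has bounded mean delay at any neighborhood load below $1/e$, given a small
enough step size. This extends to a Poisson population of one-packet users.
Thus feedback alone reaches the threshold that Bordenave, Foss and Shneer
\cite{BFS} obtained on regular graphs for users who know the local backlog.
\end{abstract}

\section{Setup}\label{sec:setup}

The network has $n$ queues, which are the vertices of a finite undirected
\emph{interference graph} $G=(V,E)$. Traffic is single-hop. We write $\cN[i]$
for the set consisting of $i$ and its neighbors, and
$\cI(G)\subset\{0,1\}^n$ for the independent sets of $G$. Slots are numbered
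$\tau=0,1,\dots$, and each packet takes $L\ge1$ slots to send. The case
studied by Shah and Shin \cite{SS10} is $L=1$. At the end of slot $\tau$,
$a_i(\tau)\in\{0,1\}$ packets arrive at queue $i$. These variables are
independent, with $\Pr(a_i(\tau)=1)=\lambda_i>0$.

A transmission by $i$ in slot $\tau$ \emph{succeeds} if no neighbor of $i$
transmits in that slot. We then put $\sigma_i(\tau)=1$, and otherwise
$\sigma_i(\tau)=0$, so that $\sig(\tau)\in\cI(G)$. A packet is delivered by
$L$ consecutive successful slots. If its first slot collides, the sender stops
and keeps the packet. Under our algorithm later slots never collide and empty
queues never transmit. Hence the work $Q_i(\tau)$ in queue $i$ at the start of
slot $\tau$, measured in slots, obeys
\[
Q_i(\tau+1)=Q_i(\tau)-\sigma_i(\tau)+L\,a_i(\tau),\qquad Q_i(0)=0 .
\]
The number of packets whose delivery has not begun is
$B_i(\tau)=\lfloor Q_i(\tau)/L\rfloor$.

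\subsection{Scheduling constraints}

Each node chooses at the start of a slot whether to transmit. Nodes are
anonymous and exchange no messages. They do not know $n$, their degrees or the
arrival rates. We consider two bits of feedback, both available only when the
slot is over:
\begin{itemize}
\item[(F1)] whether some neighbor transmitted (for a transmitting node, this
says whether it failed);
\item[(F2)] whether some neighbor succeeded.
\end{itemize}
The model of \cite{SST} provides (F1). That of \cite{SS10} provides (F1) to
transmitting nodes and (F2) to silent ones. All our results need (F1) at
silent nodes too. The bit (F2) only improves a constant.

\subsection{Capacity region \& delay}

Let $\Lamb$ be the convex hull of $\cI(G)$ and $\Lamb^o$ its interior. No
algorithm can support the rates $\lamb=[\lambda_i]$ unless $L\lamb\in\Lamb$.

\begin{definition}
An algorithm is \emph{throughput optimal} on $G$ if the Markov chain formed by
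the queues and the nodes' internal variables is positive recurrent whenever
$L\lamb\in\Lamb^o$.
\end{definition}

A packet is counted in $B_i$ in every slot after its arrival, up to and
including its first successful slot. It leaves $L-1$ slots later. By Little's
law, the steady-state mean delay at node $i$ is $L-1+\E[B_i]/\lambda_i$. We
shall bound the last term over every horizon $T\ge1$. For a process
$X(\cdot)$, write $\av{X}=\frac1T\sum_{\tau=0}^{T-1}\E[X(\tau)]$.

\begin{definition}
The \emph{mean waiting times} of node $i$ and of the network are
\[
D_i(T)=\frac{\av{B_i}}{\lambda_i},\qquad
D(T)=\frac{\sum_i\av{B_i}}{\sum_i\lambda_i}.
\]
\end{definition}

\section{Our algorithm}\label{sec:algo}

The algorithm has one parameter, a step size $\delta\in(0,1/10]$. Node $i$
keeps an \emph{intensity} $z_i(\tau)\in[0,3]$ and a \emph{flag}
$g_i(\tau)\in\{0,1\}$. Both are initially $0$, and $\sigma_i(-1)=0$. Let
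\[
W(q)=2+\log(1+q).
\]
A node with an empty queue is silent. In slot $\tau$, any other node $i$ acts
as follows, using its own independent coins.
\begin{itemize}
\item[1.] If $\sigma_i(\tau-1)=1$, it is a \emph{holder}. It transmits if it
is in the middle of a packet. Otherwise it starts its next packet with
probability $1-1/W(Q_i(\tau))$, and with the remaining probability it
\emph{releases} the medium by staying silent.
\item[2.] Otherwise, if $g_i(\tau)=1$, it is silent.
\item[3.] Otherwise it is a \emph{contender}, and it transmits with
probability $1-e^{-z_i(\tau)}$.
\end{itemize}
At the end of the slot the intensity goes through three steps, in this order.
\begin{itemize}
\item[(U1)] A contender multiplies $z_i$ by $1+(e-1)\delta$ if no node of
$\cN[i]$ transmitted, and by $1-\delta$ otherwise. Other nodes leave $z_i$
unchanged.
\item[(U2)] If the queue is empty after the slot's service, $z_i$ is set to
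$0$.
\item[(U3)] If a packet then arrives, $z_i$ is increased by $\delta^2$.
\end{itemize}
In (U1) and (U3), a result above $3$ is replaced by $3$.

There are three versions, which differ in how the flag is set. Every node,
empty or not, updates its flag. Each version has a \emph{cost} $c$, in slots
per packet.
\begin{center}
\begin{tabular}{llll}
\hline
version & $g_i(\tau+1)=1$ exactly when & feedback & cost $c$\\
\hline
CSMA-I & a node of $\cN[i]$ succeeds in slot $\tau$ & (F1), (F2) & $L+e$\\
CSMA-II & a node of $\cN[i]$ transmits in slot $\tau$ & (F1) & $L+2e-1$\\
ALOHA & never & (F1) & $e$\\
\hline
\end{tabular}
\end{center}
The ALOHA version is for $L=1$ only. It omits rule 1, so every non-empty node
is a contender.

We record some consequences of the rules. First, $z_i>0$ if and only if
$Q_i>0$. Second, if $i$ is a holder, then all nodes of $\cN[i]$ have flag $1$
and no neighbor of $i$ is a holder. So the neighbors of a holder are silent,
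and its transmissions succeed. It follows that a node in the middle of a
packet is always a holder, and that no neighbor of a contender is a holder.

Both halves of the algorithm have precedents. Rules 1--3 follow
\cite{SS10,SST}, where the probability in rule 3 is $1/2$ and the weight in
rule 1 also depends on other nodes' queues. Multiplicative control of an
attempt probability is due to Hajek and van Loon \cite{HvL82}. The probability
$1-e^{-z}$ and the starting value $\delta^2$ are borrowed from the
single-channel protocol of Chang, Jin and Pettie \cite{CJP}.

\section{Properties of algorithm}

Define the \emph{local load}
\begin{equation}\label{eq:rho}
\rho=c\,\max_{i\in V}\sum_{j\in\cN[i]}\lambda_j ,
\end{equation}
and put $C_\delta=\delta^{-1}\log(3/\delta^2)+46$. Our main result is a delay
bound that depends on the network only through $\rho$.

\begin{theorem}\label{thm:delay}
For each of the three versions, every finite graph $G$ and every $T\ge1$:
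\begin{itemize}
\item[(a)] if $\rho<1-9\delta$, then
$\displaystyle D(T)\le\frac{L/2+C_\delta}{1-\rho-9\delta}$;
\item[(b)] if $2\rho<1-9\delta$, then
$\displaystyle D_i(T)\le\frac{L/2+C_\delta}{1-2\rho-9\delta}$ for every node
$i$.
\end{itemize}
\end{theorem}

The CSMA versions pay for this with no loss of throughput.

\begin{theorem}\label{thm:opt}
For every $L\ge1$ and $\delta\in(0,1/10]$, CSMA-I and CSMA-II are throughput
optimal on every finite graph.
\end{theorem}

For these two versions the bounds of Theorem \ref{thm:delay} also hold in
steady state. Indeed, give the nodes independent exponential clocks of rates
$\lambda_i$, and select each node that rings first in its closed neighborhood.
This independent set contains $i$ with probability
$\lambda_i/\sum_{j\in\cN[i]}\lambda_j$, which exceeds $L\lambda_i$ when
$\rho<1$. So $L\lamb\in\Lamb^o$, and Theorem \ref{thm:opt} and Fatou's lemma
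apply. The choice $\delta=\varepsilon/18$ gives the bound in the abstract.

Two cases help to interpret Theorem \ref{thm:delay}.
\begin{itemize}
\item[$\circ$] Suppose no $\cN[i]$ contains more than $k$ pairwise
non-adjacent nodes. One can take $k=5$ for unit disk graphs of any density,
and $k=2$ for line graphs. Then $L\lamb\in\theta\Lamb$ implies
$\rho\le\theta kc/L$. So, with $\delta$ small enough, delay is bounded on any
fraction $\theta<L/(kc)$ of the capacity region.
\item[$\circ$] Fix $\varrho=L\max_i\sum_{j\in\cN[i]}\lambda_j<1$ and let
$L\to\infty$ with $\delta=L^{-1/2}$. The bound in (a) becomes
$(1+o(1))L/(2(1-\varrho))$. A single centrally served $M/D/1$ queue of load
$\varrho$ has mean waiting time $\varrho L/(2(1-\varrho))$.
\end{itemize}

Since the bounds ignore degrees, they pass to unbounded populations. Let $\nu$
be a finite non-zero measure on a space $\mathcal S$, and let $\sim$ be a
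symmetric measurable relation on $\mathcal S$. In each slot, new users appear
according to an independent Poisson process of intensity $\nu$. Users at $x$
and $x'$ are neighbors if $x\sim x'$. Each user listens during its slot of
arrival, runs the algorithm with a single packet, and leaves on delivering it.
Let $B(\tau)$ count the users whose delivery has not begun.

\begin{corollary}\label{cor:users}
If $\rho:=c\,\sup_x\nu\{x':x'\sim x\}<1-9\delta$, then for each version and
every $T\ge1$,
\[
\frac{\av{B}}{\nu(\mathcal S)}\le\frac{L/2+C_\delta}{1-\rho-9\delta}.
\]
\end{corollary}

Section \ref{ssec:delay} proves Theorem \ref{thm:delay} and Corollary
\ref{cor:users}. Sections \ref{ssec:comp} and \ref{ssec:opt} prove Theorem
\ref{thm:opt}. Section \ref{ssec:prior} compares the results with earlier
work.

\subsection{Two potentials \& the delay bound}\label{ssec:delay}

Neighbors hear different feedback, so they have no common estimate of the
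backlog to analyze. We use two facts about a single node instead. First, an
intensity rises only in a slot where a transmission would have succeeded. As a
result, a node spends a mean intensity of at most $e+\delta$ per packet,
whatever its neighbors do. Second, the mean fall of $\log z_i$ is bounded by
an \emph{affine} function of the total intensity around $i$. So the harm that
different neighbors do to $i$ can be added up, with no need to know how their
activity is correlated.

Let $r=2$ for CSMA-II and $r=1$ otherwise, and let $h=c-L+1$. For the three
versions in order, $(h,r)$ equals $(e+1,1)$, $(2e,2)$ and $(e,1)$. Define
\[
v_i=Q_i+(c-L)B_i+\frac{r z_i}{\delta},\qquad
y_i=g_i+\frac1\delta\log\frac{3}{z_i},
\]
with $y_i=0$ when $Q_i=0$. Both are non-negative, and $v_i=0$ when $Q_i=0$.
Informally, $v_i$ is the time that $i$ may still take from each neighbor, and
$y_i$ measures how far $i$ has backed off.

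Fix a slot $\tau$ and drop it from the notation. Let $\E_\tau$ denote
expectation given the history at the start of the slot. A prime marks a value
after service, the flag update, (U1) and (U2), but before the arrival. Let
$I_i$ be the indicator that no node of $\cN[i]$ transmits, and put
\[
\xi_i=\begin{cases}
-h\sigma_i+rz_i(eI_i-1)&\text{if $i$ is a contender,}\\
-\sigma_i&\text{if $i$ is a holder,}\\
0&\text{otherwise,}
\end{cases}
\qquad\quad u_i=-\E_\tau[\xi_i].
\]

\begin{lemma}\label{lem:slot}
For every node $i$ we have $0\le v_i'\le v_i+\xi_i$ and $u_i\ge0$. Moreover,
\begin{align}
\E_\tau[\xi_i\xi_j]&\le6\delta\,(v_iu_j+v_ju_i)
\quad\text{for every neighbor $j$ of $i$},\label{eq:cross}\\
\E_\tau[\xi_i^2]&\le84\,u_i,\label{eq:diag}\\
\E_\tau[v_i'y_i']&\le v_iy_i+v_i\Big(\sum_{j\in\cN[i]}u_j-1+2\delta\Big).
\label{eq:vy}
\end{align}
\end{lemma}

\begin{proof}
The first successful slot of a packet lowers $Q_i+(c-L)B_i$ by $h\ge1$, and
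each later slot lowers it by $1$. Before capping, (U1) changes $z_i$ by
$\delta z_i(eI_i-1)$. Capping and (U2) can only lower $z_i$. Hence
$0\le v_i'\le v_i+\xi_i$.

Let $Z_i$ be the sum of $z_j$ over the contenders $j\in\cN[i]$. If $i$ is a
contender, then only contenders can transmit in $\cN[i]$. So
$\E_\tau[I_i]=e^{-Z_i}$, and the success probability $s_i=\E_\tau[\sigma_i]$
satisfies
\begin{equation}\label{eq:succ}
z_i\ \ge\ s_i=(1-e^{-z_i})\,e^{-(Z_i-z_i)}=(e^{z_i}-1)\,e^{-Z_i}
\ \ge\ z_i\,\E_\tau[I_i].
\end{equation}
Therefore, for a contender,
\begin{equation}\label{eq:u}
u_i=hs_i+rz_i-re\,z_i\E_\tau[I_i]\ \ge\ rz_i+(h-re)s_i\ \ge\ rz_i .
\end{equation}
For a holder, $u_i$ is its probability of transmitting. For any other node
$u_i=0$. So $u_i\ge0$ in all cases.

Next we prove \eqref{eq:cross}. If one of $i,j$ is a holder, the other is
neither a holder nor a contender. So $\xi_i\xi_j=0$ unless both are
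contenders. In that case $\sigma_i\sigma_j=0$ and $-1\le eI-1\le e-1$, so
\[
\xi_i\xi_j\le(e-1)^2r^2z_iz_j+hr(\sigma_iz_j+\sigma_jz_i).
\]
By \eqref{eq:succ} and $h/r\le e+1$, the mean is at most
$(e^2+3)r^2z_iz_j\le12\,r^2z_iz_j$. Now $rz_i\le\delta v_i$ by definition and
$rz_j\le u_j$ by \eqref{eq:u}, and likewise with $i,j$ exchanged. This gives
\eqref{eq:cross}.

For \eqref{eq:diag}, a holder has $\E_\tau[\xi_i^2]=u_i$. A contender has
$|\xi_i|\le h+3r$ if it succeeds, and $|\xi_i|\le(e-1)rz_i$ otherwise. Since
$s_i\le z_i\le3$,
\[
\E_\tau[\xi_i^2]\le\big((h+3r)^2+9r^2\big)z_i\le84\,rz_i\le84\,u_i
\]
for each of the three pairs $(h,r)$.

It remains to prove \eqref{eq:vy}. Both sides vanish if $Q_i=0$, so let
$Q_i>0$. Let $\hat z_i$ be the intensity after (U1), and put
\[
\eta_i=g_i'-g_i+\ell_i,\qquad \ell_i=\frac1\delta\log\frac{z_i}{\hat z_i}.
\]
Then $0\le y_i'\le y_i+\eta_i$. We claim that
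\begin{equation}\label{eq:eta}
\xi_i\eta_i\le0\qquad\text{and}\qquad
\E_\tau[\eta_i]\le\sum_{j\in\cN[i]}u_j-1+2\delta .
\end{equation}
Given the claim, \eqref{eq:vy} follows by expanding
$(v_i+\xi_i)(y_i+\eta_i)$ and discarding $y_i\E_\tau[\xi_i]\le0$.

To establish \eqref{eq:eta}, we first show that
\begin{equation}\label{eq:flag}
Z_i+\E_\tau[g_i']\le\sum_{j\in\cN[i]}u_j .
\end{equation}
Let $p_j$ be the probability that $j$ causes the flags of $\cN[j]$ to be set.
Then $\E_\tau[g_i']\le\sum_{j\in\cN[i]}p_j$. If $j$ is not a contender,
$p_j=u_j$. If it is, then $p_j=s_j$ in CSMA-I, $p_j\le z_j$ in CSMA-II, and
$p_j=0$ in ALOHA. In each case \eqref{eq:u} gives $z_j+p_j\le u_j$. Summing
over $j$ proves \eqref{eq:flag}.

Suppose $i$ is not a contender. Then $g_i=1$ and $\ell_i=0$, so
$\eta_i=g_i'-1$, and \eqref{eq:flag} bounds its mean as required. Also
$\xi_i\ne0$ only if $i$ succeeds, and then $g_i'=1$ and $\eta_i=0$.

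Suppose $i$ is a contender, so that $g_i=0$. If $I_i=1$, then $\xi_i\ge0$,
$g_i'=0$ and $\ell_i\le0$. If $I_i=0$, then $\xi_i\le0$ and $\eta_i\ge0$.
Thus $\xi_i\eta_i\le0$. By \eqref{eq:flag}, it is now enough to show that
\begin{equation}\label{eq:ell}
\E_\tau[\ell_i]\le Z_i-1+2\delta .
\end{equation}
We use $-\log(1-\delta)\le\delta(1+\delta)$ and
$\log(1+(e-1)\delta)\ge\delta(e-1-2\delta)$. If $z_i\ge2$, then
$\ell_i\le1+\delta\le Z_i-1+\delta$. If $z_i<2$, the cap is not reached in
(U1), and
\[
\E_\tau[\ell_i]\le(1+\delta)(1-e^{-Z_i})-(e-1-2\delta)e^{-Z_i}
\le1-e^{1-Z_i}+2\delta .
\]
Since $e^{1-Z_i}\ge2-Z_i$, this proves \eqref{eq:ell} and the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
An arrival raises $v_i$ by at most $\bar c=c+r\delta$. Note that
$\bar c\le(1+\delta/2)c$ and $\bar c\le L+5$. Put
\[
\alpha_i=\bar c\lambda_i,\qquad
\alpha=\max_i\sum_{j\in\cN[i]}\alpha_j\le(1+\delta/2)\rho,\qquad
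Y=1+\frac1\delta\log\frac3{\delta^2}.
\]
We shall sum drift bounds over $0\le\tau<T$ for the processes $v_i$, $v_iy_i$
and $v_iv_j$. Each is non-negative, starts at $0$, and is bounded on this
interval.

By Lemma \ref{lem:slot},
\begin{equation}\label{eq:step}
0\le v_i(\tau+1)\le v_i+\xi_i+\bar c\,a_i .
\end{equation}
Taking means and summing gives $\av{u_i}\le\alpha_i$.

After an arrival the intensity is at least $\max\{z_i',\delta^2\}$. So then
$y_i(\tau+1)\le Y$, and also $y_i(\tau+1)\le y_i'$ if $v_i'>0$. Hence
$v_i(\tau+1)y_i(\tau+1)\le v_i'y_i'+\bar cYa_i$, and \eqref{eq:vy} gives
\begin{equation}\label{eq:A}
(1-2\delta)\av{v_i}\le\sum_{j\in\cN[i]}\av{v_iu_j}+Y\alpha_i .
\end{equation}

Now multiply the bounds \eqref{eq:step} for two neighbors $i,j$. The arrivals
are independent of each other and of the transmissions in the slot. Using
\eqref{eq:cross} and $u_i,u_j\ge0$, we get
\begin{equation}\label{eq:B}
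(1-6\delta)\big(\av{v_iu_j}+\av{v_ju_i}\big)
\le\alpha_j\av{v_i}+\alpha_i\av{v_j}+\alpha_i\alpha_j .
\end{equation}
Squaring \eqref{eq:step} instead, and using \eqref{eq:diag} and
$\av{u_i}\le\alpha_i$, we get
\begin{equation}\label{eq:C}
\av{v_iu_i}\le\alpha_i\av{v_i}+(\bar c/2+42)\,\alpha_i .
\end{equation}

For (a), note that $\alpha\le\rho+\delta/2<1$. Add \eqref{eq:B} over all edges
and \eqref{eq:C} over all nodes:
\[
(1-6\delta)\sum_i\sum_{j\in\cN[i]}\av{v_iu_j}
\le\alpha\sum_i\av{v_i}+\Big(\frac{\alpha+\bar c}{2}+42\Big)\sum_i\alpha_i .
\]
Multiply \eqref{eq:A} by $1-6\delta$, sum over $i$, and substitute. Since
$Y+(1+\bar c)/2+42\le L/2+C_\delta$, the result is
\[
(1-8\delta-\alpha)\sum_i\av{v_i}\le(L/2+C_\delta)\sum_i\alpha_i .
\]
Part (a) follows from $v_i\ge cB_i$, $\alpha_i\le(1+\delta/2)c\lambda_i$ and
\[
1-8\delta-\alpha\ \ge\ 1-\rho-8.5\,\delta\ \ge\ (1+\delta/2)(1-\rho-9\delta).
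\]

For (b), note that $2\alpha\le2\rho+\delta/2<1$. Let
$M=\max_i\av{v_i}/\alpha_i$, attained at a node $i$. Discard $\av{v_ju_i}$
from \eqref{eq:B}, sum over the neighbors $j$ of $i$, and add \eqref{eq:C}:
\[
(1-6\delta)\sum_{j\in\cN[i]}\av{v_iu_j}
\le\big(2\alpha M+\alpha+\bar c/2+42\big)\,\alpha_i .
\]
With \eqref{eq:A} and $\alpha\le1/2$, this gives
$(1-8\delta-2\alpha)M\le L/2+C_\delta$. Every node $j$ has
$D_j(T)\le(1+\delta/2)M$. We conclude as in (a), with $2\rho$ in place of
$\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:users}]
Fix $T$. Draw $n$ independent points with law $\nu/\nu(\mathcal S)$. Make each
a node with arrival rate $\nu(\mathcal S)/n$, and join two nodes when their
points are related by $\sim$. Fix $\rho'\in(\rho,1-9\delta)$. By Hoeffding's
inequality and a union bound, this network has local load at most $\rho'$ with
probability tending to $1$ as $n\to\infty$. On that event, Theorem
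\ref{thm:delay}(a) applies conditionally on the points.

The numbers of arrivals in the first $T$ slots converge in total variation to
independent Poisson variables of mean $\nu(\mathcal S)$. With probability
tending to $1$, these arrivals occur at distinct nodes. Given this, their
locations are independent with law $\nu/\nu(\mathcal S)$. Nodes without
packets are silent. So the finite network and the Poisson system can be
coupled to have the same packets and transmissions up to time $T$, with
probability tending to $1$. Fatou's lemma gives the bound with $\rho'$ in
place of $\rho$. Finally let $\rho'\downarrow\rho$.
\end{proof}

\subsection{A process \& its occupation times}\label{ssec:comp}

For fixed weights, the schedule in \cite{SS10} is a non-reversible Markov
chain. It is compared there with a reversible chain through the Markov chain
tree theorem, and its mixing time is bounded separately. We keep the idea of
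that comparison. Our schedule is not Markov, however, since it depends on
intensities that change in every slot. The following lemma needs only
two-sided bounds on the conditional transition probabilities.

\begin{lemma}\label{lem:comp}
Let $\Omega$ be a set of $m$ states, and let $\pi:\Omega\to(0,\infty)$ have
maximum $\pi_{\max}$. Let $\Gamma(x,x')=\Gamma(x',x)\ge1$ for $x\ne x'$, and
let $\kappa\ge2$. Suppose that $X_0,\dots,X_K$ take values in $\Omega$, are
adapted to a filtration $(\cF_k)$, and satisfy
\begin{equation}\label{eq:two}
\frac1\kappa\,\frac{\Gamma(x,x')}{\pi(x)}
\le\Pr(X_{k+1}=x'\mid\cF_k)\le\kappa\,\frac{\Gamma(x,x')}{\pi(x)}
\qquad\text{on }\{X_k=x\},
\end{equation}
for all $k<K$ and $x'\ne x$. If $K\ge\pi_{\max}$, then
\[
\frac1K\sum_{k=0}^{K-1}\E[\log\pi(X_k)]\ge\log\pi_{\max}-\log(2m\kappa^{2m}).
\]
\end{lemma}

\begin{proof}
Let $\mu(x)=\sum_{k<K}\Pr(X_k=x)$. Number the states $x_1,\dots,x_m$ so that
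$\phi_j=\mu(x_j)/\pi(x_j)$ is non-increasing in $j$. Fix $j<m$, let
$A=\{x_1,\dots,x_j\}$, and put
$\Gamma_A=\sum_{x\in A,\,x'\notin A}\Gamma(x,x')\ge1$.

By \eqref{eq:two}, the mean number of steps out of $A$ is at least
$\kappa^{-1}\phi_j\Gamma_A$. By \eqref{eq:two} and the symmetry of $\Gamma$,
the mean number of steps into $A$ is at most $\kappa\phi_{j+1}\Gamma_A$. On
every path, exits exceed entries by at most one. Hence
$\phi_j\le\kappa^2\phi_{j+1}+\kappa$, and as $\kappa\ge2$,
\[
\phi_j+1\le\kappa^2(\phi_{j+1}+1).
\]
Comparison with a state that maximizes $\pi$ shows that
$\phi_m\le K/\pi_{\max}$. Since $K/\pi_{\max}\ge1$, it follows that
$\phi_j\le2\kappa^{2m}K/\pi_{\max}$ for all $j$. By Jensen's inequality,
\[
\sum_x\frac{\mu(x)}{K}\log\frac{\pi_{\max}}{\pi(x)}
\le\log\Big(\frac{\pi_{\max}}{K}\sum_j\phi_j\Big)\le\log(2m\kappa^{2m}).
\qedhere
\]
\end{proof}

\subsection{Relation to algorithm}\label{ssec:opt}

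We apply Lemma \ref{lem:comp} to the set of holders that have long queues. The
link is step (U3): however far a node has backed off, one arrival lifts its
intensity to at least $\delta^2$.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $L\lamb\in\Lamb^o$. Then $0<\lambda_i<1$ for all $i$, and
$L\lamb\in(1-\gamma)\Lamb$ for some $\gamma>0$. The state at time $\tau$ is
$(Q_i(\tau),\sigma_i(\tau-1),g_i(\tau),z_i(\tau))_{i\in V}$. It is a Markov
chain on the countable set of states reachable from the all-zero state
$\bzero$. Constants in $O(\cdot)$ below may depend on $n,L,\delta$ and
$\lamb$, but not on the state. Define
\[
f(q)=\log W(q),\qquad \Phi=\sum_i\int_0^{Q_i}f(q)\,dq .
\]

\medskip\noindent\emph{Step 1: a time window.}
Start the chain from an arbitrary state. Put $W_i=W(Q_i(0))$, $f_i=\log W_i$
and $W_{\max}=\max_iW_i$. Let
\[
b=L+1,\qquad K=\lceil W_{\max}^n\rceil,\qquad T=bK,\qquad
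\overline W=W(3LT).
\]
Then $2\le\overline W=O(\log W_{\max})$. Call $i$ \emph{heavy} if
$Q_i(0)\ge2LT$, and \emph{light} otherwise. Up to time $T$, queue $i$ stays in
the range $\{q\ge0:|q-Q_i(0)|\le LT\}$. In this range a heavy node has $q>0$
and $|W(q)-W_i|\le\log2$, so that $W_i/2\le W(q)\le2W_i$. A light node has
$2\le W(q)\le\overline W$. In both cases
\begin{equation}\label{eq:f}
|f(q)-f_i|\le\log\overline W .
\end{equation}

Let $\Omega$ be the family of independent sets of heavy nodes, including the
empty set. Let $X_k\in\Omega$ be the set of heavy holders in slot $kb$, and
$\cF_k$ the history at the start of that slot. For $S,S'\in\Omega$ define
\[
\pi(S)=\prod_{i\in S}W_i,\qquad\Gamma(S,S')=\prod_{i\in S\cap S'}W_i,
\qquad\text{so that}\qquad
\frac{\Gamma(S,S')}{\pi(S)}=\prod_{i\in S\setminus S'}\frac1{W_i}.
\]
Note that $\Gamma$ is symmetric, $\Gamma\ge1$ and $\pi_{\max}\le K$.

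\medskip\noindent\emph{Step 2: \eqref{eq:two} holds with
$\kappa=O(\overline W^{\,n})$.}
Suppose $X_k=S$ and let $S'\ne S$. Number the slots of this block
$0,\dots,L$.

For the upper bound, generate release decisions from independent uniform
variables on $[0,1]$, one per node and slot. A heavy holder stays a holder
until it releases, and a release needs its variable to be at most $2/W_i$.
Every node of $S\setminus S'$ must release during the block. This has
probability at most $\prod_{i\in S\setminus S'}(2b/W_i)$.

For the lower bound, consider the following outcome.
\begin{itemize}
\item[(i)] The nodes of $S\cap S'$ transmit throughout the block.
\item[(ii)] Every other holder falls silent at its first packet boundary. This
happens in one of the slots $0,\dots,L-1$.
\item[(iii)] No contender transmits in slots $0,\dots,L-1$.
\item[(iv)] Each node of $S'\setminus S$ receives a packet at the end of slot
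$L-1$.
\item[(v)] In slot $L$, the contenders that transmit are exactly the nodes of
$S'\setminus S$.
\end{itemize}
Under (i)--(iii), only $S\cap S'$ transmits in slot $L-1$. As $S'$ is
independent, each node of $S'\setminus S$ then has flag $0$ in slot $L$, in
both versions. By (iv) it is a contender with intensity at least $\delta^2$.
Under (v), the set transmitting in slot $L$ is $S'$, so $X_{k+1}=S'$.

Given the past, the release in (ii) has probability at least $1/(2W_i)$ for
$i\in S\setminus S'$. A light holder falls silent with probability at least
$1/\overline W$. There are at most $n(b+1)$ other prescribed decisions and
arrivals. Each has conditional probability at least
$p=\min\{e^{-3},\,1-e^{-\delta^2},\,\min_i\lambda_i\}$. So the outcome has
probability at least
\[
p^{\,n(b+1)}\,(2\overline W)^{-n}\prod_{i\in S\setminus S'}\frac1{W_i}.
\]

\medskip\noindent\emph{Step 3: drift.}
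Lemma \ref{lem:comp}, with $m\le2^n$, gives
$K^{-1}\sum_{k<K}\E[\log\pi(X_k)]\ge\log\pi_{\max}-O(\log\overline W)$.
A node $i\in X_k$ is served in all $b$ slots of block $k$ with conditional
probability at least $1-2b/W_i$, and $f_i/W_i\le1$. So the sum of
$\E\big[\sum_if_i\sigma_i(\tau)\big]$ over that block is at least
$b\,\E[\log\pi(X_k)]-2nb^2$.

Let $f^*=\max_{\sig\in\cI(G)}\sum_if_i\sigma_i$, so that
$f^*\ge\log W_{\max}$. Removing the light nodes from a maximizer shows that
$\log\pi_{\max}\ge f^*-n\log\overline W$. Therefore
\[
\frac1T\sum_{\tau<T}\E\Big[\sum_if_i\sigma_i(\tau)\Big]
\ge f^*-O(\log\overline W),
\qquad\text{while}\qquad
\sum_if_iL\lambda_i\le(1-\gamma)f^* .
\]
By \eqref{eq:f},
$\Phi(T)-\Phi(0)\le\sum_if_i\,(Q_i(T)-Q_i(0))+nLT\log\overline W$. Hence
\[
\E[\Phi(T)-\Phi(0)]\le T\big(-\gamma\log W_{\max}+O(\log\overline W)\big).
\]
Since $\overline W=O(\log W_{\max})$, there is an integer $q_0\ge1$ such that
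the right side is at most $-T$ for all initial states outside
$\mathcal C=\{\max_iQ_i<q_0\}$. Run such windows one after another. At their
endpoints, $\Phi$ plus the elapsed time is a non-negative supermartingale
until an endpoint lies in $\mathcal C$. So from any state, the mean time to
reach $\mathcal C$ is at most the initial value of $\Phi$.

\medskip\noindent\emph{Step 4: return to $\bzero$.}
The set $\mathcal C$ need not be finite, because of the intensities. From any
state in $\mathcal C$, consider the following outcome, in which only the
stated arrivals occur. For $L$ slots no contender transmits, and all holders
fall silent at their first packet boundary. Then, for $i=1,\dots,n$ in turn,
there is one silent slot ending with an arrival at $i$, after which $i$
transmits alone until its queue is empty. One more silent slot leaves the
chain in $\bzero$.

This takes at most $t_0=L+n(q_0+L+1)+1$ slots. As in Step 2, each prescribed
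event has conditional probability bounded below, uniformly over $\mathcal C$.
So the outcome has probability at least some $p_0>0$. Whatever happens, all
queues are at most $q_0+Lt_0$ after $t_0$ slots. By Step 3, the chain is then
back in $\mathcal C$ within a uniformly bounded mean time. Repeating the
trial, we see that the mean time to reach $\bzero$ is at most the initial
$\Phi$ plus a constant.

Thus the chain is irreducible and $\bzero$ has finite mean return time. It is
also aperiodic, since it can stay at $\bzero$.
\end{proof}

\subsection{Relation to earlier work}\label{ssec:prior}

Throughput optimal CSMA with perfect sensing originates in \cite{RSS09,JW10}
and rests on the maximum weight principle \cite{TE92}. Collisions were treated
in \cite{SS10,JW11,NTS}. Shah, Shin and Tetali \cite{SST} proved positive
recurrence with collisions and no messages, by having nodes estimate their
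neighbors' weights. Our function $\Phi$ is of the type used in
\cite{RSS09,SST}. These papers do not bound delay independently of the graph.
Under the algorithms of \cite{SS10,SST}, a contention slot on the complete
graph succeeds with probability $n2^{-n}$, however light the traffic. The
polynomial queue bounds of \cite{JLNSW} are for graphs of bounded degree.

When a maximal collision-free schedule of unit packets is available in every
slot, the condition $\max_i\sum_{j\in\cN[i]}\lambda_j<1$ gives stability
\cite{WSP,CKLS} and a network-average delay independent of $n$ \cite{Neely}.
Our use of the products $v_iv_j$ over edges follows these analyses. Random
access schemes with comparable throughput guarantees \cite{LR,GLS} use queue
lengths exchanged between neighbors. Theorem \ref{thm:delay} says that delayed
sensing, with no such exchange, changes the condition only by a constant
number of slots per packet. Some restriction on the load is to be expected.
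Under standard complexity assumptions, no efficient policy has polynomial
delay on all graphs throughout the capacity region \cite{STT}.

On a single channel, feedback control reaches throughput $1/e$
\cite{HvL82,CJP}, and potentials that combine the backlog with the logarithm
of a weight appear in \cite{CJP}. On graphs, multiplicative updates have been
used to compute one maximal independent set \cite{JSX,Ghaffari}, to resist
jamming on unit disk graphs \cite{RSSZ}, and for local broadcast under
geometric assumptions in time $O(\Delta+\log n)$, where $\Delta$ is the degree
\cite{HTWY}. We know of no earlier message-free algorithm with collisions
whose mean delay was shown to be bounded over all graphs at a constant local
load.

Bordenave, Foss and Shneer \cite{BFS} studied one-packet users on a finite
graph who know the backlog in their neighborhood. For regular graphs and equal
rates $\lambda$, they proved positive recurrence when $\lambda|\cN[i]|<1/e$,
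and they left protocols based on feedback for future work. Corollary
\ref{cor:users} reaches the same threshold from (F1) alone: take the ALOHA
version, with $\mathcal S$ the vertex set and $\sim$ meaning equal or
adjacent. It also covers irregular graphs and unequal rates. Our conclusion
there is a bounded time-averaged backlog under Poisson arrivals; we do not
prove positive recurrence for that model.

Three questions remain open. We do not know whether the per-node bound of
Theorem \ref{thm:delay}(b) extends to all $\rho<1-9\delta$. We do not know
whether the feedback of \cite{SS10}, in which a silent node cannot tell a
collision from an idle slot, is enough for results of this kind. Finally, we
do not claim that $e$ is the least possible overhead. For one-packet users
with $L=1$, some overhead is unavoidable already on a single channel
\cite{Pippenger}.

\end{document}
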